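\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\def \St{{\tilde{S}}}
\def \Sh{{\hat{S}}}
\def \Ib{{\bar{I}_\St}}
\def \E{\mathbb{E}}
\def \SNR{{\text{SNR}}}

\title{A Short Proof of the Information Bound for \\ Adaptive Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the mutual information lower bound of Aksoylar and Saligrama on the sample complexity of adaptive sparse recovery. We check that one explicit random variable has mean at most one, and then apply Jensen's inequality once. Fano's inequality, data processing and the chain rule for information are not needed. The proof covers randomized adaptive designs, latent parameters, general alphabets and revealed subsets of every size. It also gives the lower bounds for group testing and 1-bit compressive sensing (CS), and the SNR requirement for linear CS, in a few lines each.
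\end{abstract}

\section{Introduction}

An adaptive recovery method chooses each measurement after seeing the outcomes of the earlier ones. Its measurements therefore become correlated with the unknown support, and a lower bound has to allow for every such correlation. Aksoylar and Saligrama \cite{source} proved a bound of this kind for all models in which an observation $Y$ depends on the variables $X=(X_1,\ldots,X_N)$ through a set $S$ of $K$ indices and a latent parameter $\beta_S$:
\[
 P(Y \mid X,S,\beta_S)=p(Y \mid X_S,\beta_S).
\]
Their main result \cite[Thm.~III.1]{source} is that reliable recovery of $S$ from $T$ samples asymptotically requires
\begin{equation}\label{eq:source}
 T \geq \max_{\St\subset S}\frac{\log\binom{N-|\St|}{K-|\St|}}{\Ib},
\end{equation}
where $\St$ is a revealed proper subset of $S$ and $\Ib$ is a conditional mutual information averaged over the samples.

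In this work we prove this result directly from the definition of mutual information. We multiply the likelihood ratio that defines $\Ib$ by a weight that records whether the decoder is right. The product has mean at most one, so its logarithm has mean at most zero. Written out, that statement is the bound.

There are two established routes to such results. The first goes through Fano's inequality. It was used with a revealed subset for group testing in \cite{atia,aldridge}, for general nonadaptive models in \cite{unified}, and in \cite{source}. Its shortest form known to us is obtained from the tools collected by Scarlett and Cevher \cite[Thm.~3, Lemmas~1 and~3]{guide}. The second compares the experiment with an auxiliary one, as in the meta-converse \cite{ppv}, the Bernoulli reduction of \cite{gms} and the interactive Fano method \cite{chen,bongole}.

Our proof descends from the second route, and its ingredients are known. The closest argument is Johnson's converse for adaptive group testing \cite[Prop.~4.3]{johnson}, which builds on work of Kemperman, Kesten and Wolfowitz and sums a reference law over adaptive transcripts. Our likelihood ratio is the one used for nonadaptive designs in \cite[Thm.~2]{limits}. Both papers apply a threshold to the ratio, and so need a concentration estimate to reach a sample complexity. We instead use, essentially, the two weights in Gallager's proof of Fano's inequality \cite[Sec.~4.3]{gallager}. Fixing the random seed of a design is also standard; see \cite{acd}. Our contribution is to combine these devices so that no intermediate information inequality remains to be proved.

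\section{A Framework for Adaptive Sparse Recovery}

We use the model of \cite{source}. Logarithms are in base $2$, $h$ is the binary entropy function, and $1\leq K<N$. Alphabets are standard Borel spaces, for example countable sets or $\mathbb{R}^d$.

The support $S$ is a uniformly random $K$-subset of $\{1,\ldots,N\}$. The revealed set $\St\subset S$ has a fixed size $k<K$. As in \cite{source}, revealing it together with $\beta_S$ leaves all
\[
 M=\binom{N-k}{K-k}\geq 2
\]
completions equally likely:
\begin{equation}\label{eq:prior}
 P(S=s\mid \St,\beta_S)=1/M \quad\text{for } s\supset\St,\ |s|=K.
\end{equation}
This holds when $\St$ is a uniformly random $k$-subset of $S$ and $\beta_S$ is independent of $(S,\St)$. To reveal indices with particular roles in the model, one may instead take $S$ to be a uniformly random list of $K$ distinct indices, independent of $\beta_S$, and $\St$ to be its entries in $k$ prescribed positions. Then \eqref{eq:prior} and correct recovery refer to the underlying set, and the proof below is unchanged. The entries of $X_{S\setminus\St}$ keep their positions in $X_S$, so that $(X_\St,X_{S\setminus\St})$ determines $X_S$.

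We collect the randomness of the design and the decoder in a seed $R$, independent of $(S,\St,\beta_S)$. Past inputs can be recomputed from $R$ and past outputs, so the inputs and the estimate have the form
\[
 X^{(t)}=f_t(R,Y^{(1:t-1)}),\qquad \Sh=g(R,Y^{(1:T)}).
\]
Given $(R,S,\St,\beta_S)$ and the past outputs, $Y^{(t)}$ has law $p(\cdot\mid X_S^{(t)},\beta_S)$. The error probability is $P_e=P(\Sh\neq S)$.

Let $q_t(\cdot\mid X_\St^{(t)},\beta_S)$ be the conditional law of $Y^{(t)}$ given $(X_\St^{(t)},\beta_S)$, chosen to be a probability distribution for every value of its arguments. By the definition of conditional mutual information, the denominator in \eqref{eq:source} is given by
\begin{align}
 T\Ib &\triangleq \sum_{t=1}^T I(X^{(t)}_{S\setminus\St};Y^{(t)}\mid X^{(t)}_\St,\beta_S) \nonumber\\
 &=\sum_{t=1}^T \E\log\frac{p(Y^{(t)}\mid X_S^{(t)},\beta_S)}{q_t(Y^{(t)}\mid X_\St^{(t)},\beta_S)}. \label{eq:def}
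\end{align}
All these quantities are computed under the joint law, in which $S$ is random.

We use discrete notation. For general alphabets, read $q_t/p$ as a jointly measurable density, with respect to $p$, of the absolutely continuous part of $q_t$, and read sums over outputs as iterated integrals. Then \eqref{eq:def} is still the definition of mutual information. The only other property of the ratio that we use is the inequality of measures $(q_t/p)\,p\leq q_t$.

\section{A Direct Proof of the Adaptive Lower Bound}

In this section we prove \eqref{eq:source} in a form that holds for all finite $N$, $K$ and $T$. Write $\delta=P_e+h(P_e)$, which tends to zero with $P_e$.

\begin{theorem}[Adaptive lower bound]\label{thm:main}
For every adaptive design, every decoder and every revealed proper subset $\St$,
\begin{equation}\label{eq:main}
 T\Ib\geq(1-P_e)\log M-h(P_e).
\end{equation}
Consequently, whenever $\delta<1$,
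\begin{equation}\label{eq:max}
 T\geq(1-\delta)\max_{\St\subset S}\frac{\log\binom{N-|\St|}{K-|\St|}}{\Ib}.
\end{equation}
\end{theorem}

Since $h\leq1$, \eqref{eq:main} implies the finite-sample inequality $P_e\geq1-(T\Ib+1)/\log M$ established in \cite{source}. For IID designs the terms of \eqref{eq:def} coincide, and we also recover the nonadaptive bound \cite[Thm.~II.1]{source}.

\begin{IEEEproof}
We may assume $\Ib<\infty$. Define
\begin{align*}
 L&=\prod_{t=1}^T\frac{q_t(Y^{(t)}\mid X_\St^{(t)},\beta_S)}{p(Y^{(t)}\mid X_S^{(t)},\beta_S)},\\
 W&=w(S,\Sh)=\begin{cases}M(1-P_e)&\text{if }\Sh=S,\\ P_e&\text{if }\Sh\neq S.\end{cases}
\end{align*}
Both are almost surely positive, and by \eqref{eq:def}
\[
 \E\log(WL)=(1-P_e)\log M-h(P_e)-T\Ib .
\]
Jensen's inequality gives $\E\log(WL)\leq\log\E[WL]$, so \eqref{eq:main} follows once we show that $\E[WL]\leq1$.

Condition on $G=(R,\St,\beta_S)$. Each output string $y=(y_1,\ldots,y_T)$ now determines the inputs $x^{(t)}=f_t(R,y_{1:t-1})$ and the guess $\hat s(y)=g(R,y)$, whatever $S$ may be. If $S=s$, the string has probability $\prod_t p(y_t\mid x_s^{(t)},\beta_S)$, which cancels the denominator of $L$. Hence
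\begin{align}
 \E[WL\mid G]\leq\sum_y\ &\prod_{t=1}^T q_t(y_t\mid x_\St^{(t)},\beta_S)\nonumber\\
 &\times\sum_s P(s\mid G)\,w(s,\hat s(y)),\label{eq:sum}
\end{align}
where the inequality comes from including strings of probability zero. By \eqref{eq:prior}, any fixed guess is right with probability at most $1/M$, so the inner sum is at most $(1-P_e)+P_e=1$. What remains equals $1$: sum over $y_T$, then $y_{T-1}$, and so on, noting that $x^{(t)}$ involves only $y_{1:t-1}$. This proves \eqref{eq:main}.

As $\log M\geq1$, the right side of \eqref{eq:main} is at least $(1-\delta)\log M$. Maximizing over $\St$ gives \eqref{eq:max}.
\end{IEEEproof}

The factor $1-\delta$ expresses the asymptotic meaning of \eqref{eq:source} and cannot be dropped. Take $K=1$ and $Y=X_S$, and let $X_n^{(t)}$ be the $t$-th binary digit of $n \bmod 2^T$. For $N=2^T$ we have $P_e=0$ and equality in \eqref{eq:max}. For $N=2^T+1$ only two indices are confused, so the best decoder has $P_e=1/N\to0$, although $T\bar I_\emptyset\leq T<\log N$.

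\section{Applications}

The proof that $\E[WL]\leq1$ used only that each $q_t$ is a probability distribution determined by $(X_\St^{(t)},\beta_S)$. For \emph{any} such kernels, it therefore gives
\begin{equation}\label{eq:free}
 (1-\delta)\log M\leq\sum_{t=1}^T\E D_t,
\end{equation}
where $D_t$ is the Kullback--Leibler divergence
\[
 D_t=D\big(p(\cdot\mid X_S^{(t)},\beta_S)\,\big\|\,q_t(\cdot\mid X_\St^{(t)},\beta_S)\big).
\]
We use this freedom to recover three known bounds.

\subsection{Group Testing}

The inputs are Boolean, and $Y^{(t)}$ is $\bigvee_{n\in S}X_n^{(t)}$ flipped independently with probability $\rho\in[0,1/2)$.

\begin{corollary}
Every adaptive testing scheme satisfies
\[
 T\geq(1-\delta)\frac{\log\binom NK}{1-h(\rho)}.
\]
\end{corollary}

\begin{IEEEproof}
In \eqref{eq:free}, take $\St=\emptyset$ and $q_t$ uniform on $\{0,1\}$. Then $D_t=1-h(\rho)$.
\end{IEEEproof}

Since $\binom NK\geq(N/K)^K$, reliable recovery needs $\Omega(K\log(N/K))$ tests, as in \cite{source}. Strong converses for this model are given in \cite{bja,johnson}.

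\subsection{1-bit Compressive Sensing}

Here $Y^{(t)}\in\{0,1\}$ records the sign of a noisy linear measurement of a vector with support $S$.

\begin{corollary}
Every adaptive 1-bit scheme satisfies $T\geq(1-\delta)\log\binom NK$.
\end{corollary}

\begin{IEEEproof}
The same $\St$ and $q_t$ give $D_t\leq1$.
\end{IEEEproof}

\subsection{Compressive Sensing}

Let $Y^{(t)}=\langle X^{(t)},\beta\rangle+Z^{(t)}$, with IID centered Gaussian noise of variance $1/\SNR$. The vector $\beta$ has IID uniform signs on $S$ and vanishes elsewhere. The power constraint is $\sum_t\E\|X^{(t)}\|^2\leq N$.

\begin{corollary}
For any $T$, every adaptive scheme satisfies
\[
 \SNR\geq(1-\delta)\,\frac{2K}{N}\ln(N-K+1).
\]
\end{corollary}

\begin{IEEEproof}
List $S$ in uniformly random order, with $\beta_S$ in the same order, and reveal all but the last index $J$. Then $M=N-K+1$. Take $q_t$ Gaussian with mean $\langle X_\St^{(t)},\beta_\St\rangle$ and variance $1/\SNR$, so that
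\[
 D_t=\frac{\SNR}{2\ln2}\,\big(X_J^{(t)}\big)^2 .
\]
Given the vector $\beta$ and the data, $J$ is uniform on the support. Thus $\E(X_J^{(t)})^2\leq\E\|X^{(t)}\|^2/K$. Sum over $t$ and apply \eqref{eq:free}.
\end{IEEEproof}

For $K/N$ bounded away from $1$, this is the condition $\SNR=\Omega(K\log N/N)$ of \cite[Cor.~IV.1]{source}, obtained without optimizing over input distributions. We do not revisit the joint condition on $(T,\SNR)$ in that paper, which rests on a separate estimate of $\Ib$ for this model.

\section{Discussion}

To see what has been removed, consider the entropic proof in its most compact form:
\begin{align*}
 (1-P_e)\log M-h(P_e)&\leq I(S;\Sh\mid G)\\
 &\leq I(S;Y^{(1:T)}\mid G)\\
 &=\textstyle\sum_t I(S;Y^{(t)}\mid G,Y^{(1:t-1)})\\
 &\leq T\Ib .
\end{align*}
These lines call on four separate results: the conditional Fano inequality, data processing, the chain rule, and a comparison that removes the history from each term. Each of the three inequalities has its own convexity argument behind it. The auxiliary-experiment route needs the summation in \eqref{eq:sum}, and in addition a chain rule for divergence, data processing down to the success indicator, and an estimate of the binary divergence.

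The proof of Theorem~\ref{thm:main} needs only that summation and one use of the concavity of the logarithm. It introduces no information quantity beyond those in the statement and never considers the posterior of $S$ given the data. Adaptivity affects only the order of summation in \eqref{eq:sum}: a product of probability kernels has total mass one even when each kernel is chosen by looking at earlier outputs.

\end{document}
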